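# Stable Causal Imitation Learning: A Complete Graphical Criterion and an Undecidability Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice can often reproduce a master's results without seeing what the master sees. In causal imitation learning, the $\pi$-backdoor criterion says when this is possible in every model of a causal diagram. When that criterion fails, imitation may still succeed for particular distributions. We ask which diagrams allow such success to be more than a numerical coincidence. First, we give a polynomial-time graphical criterion that is necessary and sufficient for an imitator to match the expert's distribution over a set of target variables on an open set of models, for some finite domains. It covers any number of actions and any pattern of confounding. If it holds, then in almost every sufficiently rich environment one policy recovers a positive fraction of the expert's advantage, for all rewards at once. If it fails, then in almost every model there is a reward for which no policy recovers any of it. We then show that the criterion decides whether practical imitability has positive probability, provided the reward's inputs are observed and the effects on them are identifiable. Finally, we prove that for confounded rewards this question is undecidable.

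## 1 Introduction

Imitation learning replaces a reward that is hard to specify with demonstrations that are easy to collect. Many methods look for a policy that reproduces the expert's distribution over the variables on which the reward depends [1, 7]. If the expert acts on information that the imitator lacks, there may be no such policy.

Zhang, Kumor and Bareinboim [17] studied this problem with causal diagrams. They proved that a latent reward can be imitated in *every* model of a diagram exactly when a $\pi$-backdoor set exists. They also found that imitation can succeed without such a set for particular observed distributions, and called this *practical imitability*. Their algorithm IMITATE searches for these successes. In their simulations, about half of the random binary front-door models were practically imitable.

Later work extended the worst-case criterion to sequences of actions [10], to inverse reinforcement learning [14], and to context-specific independence [8]. Linear equations for imitation through noisy sensors or proxies have been derived for particular diagrams [3, 4]. To our knowledge, none of this work determines which diagrams make data-dependent imitation possible with positive probability.

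As an illustration, let an expert choose a driving mode $X\in\{0,1,2\}$ after sensing a binary road condition $A$. The condition is recorded in the data, but the imitator cannot sense it. Traction $W$ depends on $X$ and $A$, and the latent reward $Y$ depends on $A$ and $W$. There is no $\pi$-backdoor set. Suppose that $P(W=1\mid x,a)$ is $3/4$ when $x=a+1$ and $1/4$ otherwise. The blind policy with
$$\pi(1)=P(X=1\mid A=0),\qquad \pi(2)=P(X=2\mid A=1)$$
reproduces $P(a,w)$ whenever these two numbers are positive and sum to less than one. A solution still exists after any small change of the mechanisms. Now add the arrow $X\to Y$. The imitator must then reproduce $P(a,x)$, which is impossible for almost every expert.

This paper explains the difference between such diagrams. Our contributions are the following. (1) We give a complete graphical criterion, the absence of an *exposing path*, for matching the expert on an open set of models (Thm. 1). (2) We use it to determine when IMITATE succeeds with positive probability, and when any method does if the reward's inputs are observed and the effects on them are identifiable (Thm. 2). (3) We prove that no computable criterion answers the latter question for all diagrams (Thm. 3).

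Our proofs use c-factors and nested Markov constraints [12, 16]. The dimension count at the uniform distribution follows Evans [5], who varies all mechanisms; here the environment is fixed and only the policy varies. The closures in Def. 4 adapt the dense connectivity of [15], and the parity constructions are in the spirit of [6, 17]. Lem. 2 is related to the fact that signed mixtures of local strategies give all no-signalling distributions [2].

### 1.1 Preliminaries

Capital letters denote variables, small letters their values, and bold letters sets. A causal diagram $\mathcal G$ is a DAG over observed variables $\mathbf O$ and latent variables. Every unobserved confounder is drawn as a latent vertex. The reward $Y$ is latent and has no children.

Each action $X_i\in\mathbf O$ has covariates $\mathbf Z_i\subseteq\mathbf O$. As in [10], we fix a temporal order in which every variable comes after its parents and every action after its covariates. A deterministic policy sets each $X_i$ by a function of $\mathbf Z_i$. The policy space $\Pi$ consists of all mixtures of deterministic policies. For one action this is the space of [17]. Under perfect recall it is equivalent to the usual space of stochastic policies [9]. Otherwise it allows the decision rules to share a random seed.

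A *domain assignment* gives each variable $V$ the values $0,\dots,n_V-1$, where $2\le n_V<\infty$. We write $n_{\mathbf S}$ for the number of joint values of $\mathbf S$. A *model* is a pair $(\theta,e)$. The *environment* $\theta$ lists the conditional probability tables of the non-actions, and the *expert* $e$ lists those of the actions. "Open" and "almost every" refer to the space of strictly positive tables with Lebesgue measure. We often use the fact that a matrix with rational entries in the parameters attains its maximal rank on an open set of full measure.

## 2 Stable Imitation in Structural Causal Models

We first separate the existence of an imitating policy from the problem of finding it from data. Fix a nonempty set $\mathbf S$ of target variables, observed or latent. Write $P$ for the expert's distribution $P(\mathbf s)$ and $P_\pi$ for $P(\mathbf s\mid do(\pi))$.

**Definition 1 (Matchability).** A model is *$\mathbf S$-matchable* if $P_\pi=P$ for some $\pi\in\Pi$.

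For $\mathbf S=pa(Y)$, this says that a single policy attains the expert's performance whatever the reward mechanism is.

**Definition 2 (Stability).** A property of models holds *stably* if, for some domain assignment, it holds on a nonempty open set. It holds *almost never* if, for every domain assignment, it fails in almost every model.

### 2.1 Exposing Paths

Form $\mathcal G_\Pi$ from $\mathcal G$ by replacing the parents of each $X_i$ with $\mathbf Z_i\cup\{\Omega\}$. The new root $\Omega$ is the seed of the policy.

In either graph, the *cone* of $V\in\mathbf S$ consists of $V$ and the vertices having a directed path to $V$ that meets $\mathbf S$ only at $V$. The *projection* onto $\mathbf S$ has an arrow $U\to V$ if $U$ is a parent of a vertex in the cone of $V$. It has an edge $U\leftrightarrow V$ if the cones of the distinct vertices $U,V$ intersect.

**Definition 3 (Projected Diagrams).** Let $\mathcal E$ and $\mathcal H$ be the projections of $\mathcal G$ and $\mathcal G_\Pi$. Let $\mathbf K$ be the set of vertices of $\mathbf S$ whose cone contains an action.

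The set $\mathbf K$ is the same in both graphs, as one sees by taking the last action on a path. A vertex outside $\mathbf K$ has the same cone in both. Because of $\Omega$, any two members of $\mathbf K$ are joined by a bidirected edge in $\mathcal H$.

**Definition 4 (Readable and Linked Variables).** A set $\mathbf C\subseteq\mathbf S$ is *steerable* if it meets $\mathbf K$ and is connected by the bidirected edges of $\mathcal H$ that lie inside it. Its *sinks* are its members with no $\mathcal H$-child in $\mathbf C$. Let $\langle\mathbf F\rangle$ be the union of all steerable sets whose sinks lie in $\mathbf F$. For $K\in\mathbf K$, the *readable* and *linked* variables are
$$rd(K)=pa(\langle K\rangle)_{\mathcal H},\qquad lk(K)=\{V\in\mathbf S: V\in\langle K,V\rangle\}.$$

Here the parents of a set may belong to the set. Thus $\langle K\rangle\setminus\{K\}\subseteq rd(K)$, every member of $rd(K)$ precedes $K$, and $\mathbf K\subseteq lk(K)$. Informally, the imitator can make $K$ respond to a readable variable, and can make $K$ share randomness with a linked one.

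**Definition 5 (Exposing Path).** For $K\in\mathbf K$, a *$K$-step* from $U$ to $V$ is an edge of $\mathcal E$ of one of two forms:

- $U\leftarrow V$ with $V\notin rd(K)$;
- $U\leftrightarrow V$ with $V\notin lk(K)$.

An *exposing path* is a sequence of $K$-steps from some $K\in\mathbf K$ to a vertex outside $rd(K)\cup lk(K)$.

**Theorem 1 (Matching Criterion).** *Whether $\langle\mathcal G,\Pi,\mathbf S\rangle$ has an exposing path can be decided in polynomial time.*

*(a) Suppose there is none. Choose any domains for $\mathbf S$, and give at least $n_{\mathbf S}^3$ values to each variable outside $\mathbf S$ that is an ancestor of $\mathbf S$ in $\mathcal G_\Pi$. Let $\pi_0\in\Pi$ be a mixture with full support. For almost every environment there is a $\lambda>0$ such that, for every expert, some $\pi\in\Pi$ satisfies*
$$P_\pi=(1-\lambda)P_{\pi_0}+\lambda P.\tag{1}$$
*Moreover, almost every environment, paired with the uniformly random expert, has a neighborhood of $\mathbf S$-matchable models.*

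*(b) Suppose there is one. For every domain assignment and almost every model, there is a function $r(\mathbf s)$ with $\mathbb E[r]=1$ and $\mathbb E[r\mid do(\pi)]=0$ for all $\pi\in\Pi$.*

*In particular, $\mathbf S$-matchability holds stably in case (a) and almost never in case (b).*

Eq. (1) applies even to experts who cannot be matched exactly. It gives one policy whose gain over the baseline $\pi_0$ is $\lambda$ times the expert's gain, for every reward on $\mathbf S$. In case (b), neither larger domains nor full knowledge of the environment provides such a policy.

In the driving example, $\mathbf S=\{A,W\}$, $\mathbf K=\{W\}$ and $A\in rd(W)$, so there is no exposing path. Once $X$ joins $\mathbf S$, the edge $X\leftarrow A$ is exposing. A single target variable never has an exposing path. This accounts for the stability of the front-door example in [17].

The obstruction need not be a conditional independence. Take $A\to B\to C$, $A\to C$ and $Z\to B$, with $\mathbf S=\{A,B,C,X\}$. Let the expert see $A$ and the imitator see $Z,C$. Then $\mathcal H$ implies no conditional independence, yet $X\leftarrow A$ is exposing. The reason is that $\sum_bP_\pi(b\mid a)P_\pi(x\mid a,b,c)$ never depends on $a$.

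### 2.2 What a Policy Can Change

The proof of Thm. 1 finds all linear constraints on the imitator's distributions. Write each variable as a function of its parents and a private noise, and substitute within cones. Each $V\in\mathbf S$ then has an equation $f_V$, whose arguments are its projected parents and the noises of its cone. The *c-factor* of $\mathbf R\subseteq\mathbf S$ is the following function of $\mathbf s$:
$$Q[\mathbf R](\mathbf s)=\Pr\big(f_V(\mathbf s,\text{noise})=v\ \text{ for all }V\in\mathbf R\big).$$
So $Q[\mathbf S]$ is the distribution of $\mathbf S$. If $\mathbf R$ avoids $\mathbf K$, then $Q[\mathbf R]$ is positive, is polynomial in $\theta$, and does not depend on who acts.

**Definition 6 (Reduction).** A *reduction* $\rho$ starts with $\mathbf R=\mathbf S$ and makes a sequence of moves. Each move also acts on functions $q(\mathbf s)$.

- *Sum.* Remove a vertex $V$ with no $\mathcal H$-child in $\mathbf R$, and replace $q$ by $\sum_vq$.
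- *Split.* Remove a bidirected component $\mathbf D$ of $\mathcal H[\mathbf R]$ that avoids $\mathbf K$, and replace $q$ by $q/Q[\mathbf D]$.

Let $\mathbf R_\rho$ be the final set and $L_\rho$ the composed linear operator. Define
$$\mathcal L_\theta=\{q:\ L_\rho q\text{ depends only on }\mathbf R_\rho\cup pa(\mathbf R_\rho)_{\mathcal H}\text{, for every }\rho\}.$$

Under any policy, a sum turns $Q[\mathbf R]$ into $Q[\mathbf R\setminus\{V\}]$. A split turns it into $Q[\mathbf R\setminus\mathbf D]$, because the two parts use disjoint noises. Hence
$$P_\pi\in\mathcal L_\theta\quad\text{for all }\pi\in\Pi.\tag{2}$$

**Lemma 1.** *(a) A reduction that sums no member of $\mathbf F$ ends at a superset of $\langle\mathbf F\rangle$. If it is maximal among such reductions, it ends at $\langle\mathbf F\rangle$, which is empty or steerable with sinks in $\mathbf F$.*

*(b) As long as $K\in\mathbf K$ has not been summed, no member of $rd(K)$ is summed and no member of $lk(K)$ is split off.*

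The next lemma says that the imitator faces no further linear constraints.

**Lemma 2.** *For the domains of Thm. 1(a) and all $\theta$ in an open set of full measure, the distributions $P_\pi$ span $\mathcal L_\theta$, and its dimension is constant on this set.*

It remains to decide whether the expert obeys the same constraints.

**Lemma 3.** *If there is no exposing path, then $P\in\mathcal L_\theta$ for every positive environment and every expert.*

**Lemma 4.** *If there is an exposing path, then $P\notin\mathcal L_\theta$ for almost every model, under every domain assignment.*

All proofs are in the appendices.

## 3 Stable Imitation from Observational Data

An imitator who knows only $\mathcal G$ and $P(\mathbf o)$ needs a policy that works in every model consistent with them.

**Definition 7 (Practical Imitability [17]).** A model is *p-imitable* if a single $\pi\in\Pi$ satisfies $P(y\mid do(\pi))=P(y)$ in all models of $\mathcal G$ with the same $P(\mathbf o)$. The latent domains of those models are unrestricted.

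For one action, IMITATE [17, Alg. 1] lists finitely many *instruments* $\langle\mathbf S,\Pi'\rangle$, determined by $\mathcal G$ and $\Pi$. Here $\Pi'$ uses a subset of the covariates, and $P(\mathbf s\mid do(\pi))$ is identifiable for $\pi\in\Pi'$. The set $\mathbf S\subseteq\mathbf O$ is a *surrogate*: once the covariate arrows are added to $\mathcal G$, it d-separates $Y$ from a new parent $\hat X$ of the action. The algorithm succeeds when $P_\pi=P$ has a solution for some listed instrument.

**Theorem 2 (Stable Practical Imitability).**

*(a) In any diagram, an exposing path for $\langle\mathcal G,\Pi,pa(Y)\rangle$ implies that p-imitability holds almost never.*

*(b) Suppose that $\mathbf S=pa(Y)$ is observed and that $P(\mathbf s\mid do(\pi))$ is identifiable for all $\pi\in\Pi$. Then p-imitability holds stably if and only if there is no exposing path.*

*(c) In any diagram with one action, IMITATE succeeds stably if some listed instrument has no exposing path. Otherwise it succeeds almost never.*

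For one action in the setting of (b), this completes a graphical trichotomy. With a $\pi$-backdoor set, imitation always succeeds. With an exposing path, it almost never does. With neither, it succeeds on an open set but not in every model. In this setting the policy in (1) is found from $P(\mathbf o)$ by linear programming.

### 3.1 Confounded Rewards

When the reward is confounded, stable imitation need not come from matching any surrogate. Consider an imitator without covariates in the diagram
$$A\to X\to W_1\to Y,\quad X\to W_2\to Y,\quad A\to W_2,\quad A\to B\to W_2,\quad B\leftarrow\Lambda\to Y,$$
where only $\Lambda$ and $Y$ are latent.

Every surrogate contains $X$ or $W_1$. It also contains $A$, since otherwise one of the paths $\hat X\to X\leftarrow A\to W_2\to Y$ and $\hat X\to X\leftarrow A\to B\leftarrow\Lambda\to Y$ is open. Every policy makes $X$ and $W_1$ independent of $A$, while in almost every model both depend on $A$. So IMITATE succeeds almost never.

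Now let $n_X=10$ and let the other variables be binary. Write $P(W_1=1\mid x)=\alpha_1(x)$ and $P(W_2=1\mid x,a,b)=\alpha_2(x,a)+b\beta(x,a)$. Suppose a policy reproduces the expert's mean of $\alpha_1$, and the expert's conditional means of $\alpha_2,\beta,\alpha_1\alpha_2,\alpha_1\beta$ given each $a$. Then it reproduces the law of $(W_1,W_2)$ given $\Lambda$ in every compatible model. With normalization, these are ten linear equations. The coefficients of $\pi(x)$ form the vector
$$(1,\alpha_1(x))\otimes(1,\alpha_2(x,0),\alpha_2(x,1),\beta(x,0),\beta(x,1)).$$
Such vectors span $\mathbb R^{10}$, so the system is almost always invertible. Its solution is uniform for the uniform expert, and therefore positive nearby. So p-imitability holds stably.

This mechanism is rich enough to encode arithmetic.

**Theorem 3 (Undecidability).** *From any recursively enumerable set $\mathcal A\subseteq\{2,3,\dots\}$ one can compute a diagram and an observed variable $M_1$ with the following properties.*

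- *If $n\in\mathcal A$, some domain assignment with $n_{M_1}=n$ has a nonempty open set of p-imitable models.*
- *If $n\notin\mathcal A$, then under every domain assignment with $n_{M_1}=n$, almost no model is p-imitable.*

*The diagram has one action and no covariates. Each latent variable other than $Y$ is a root whose children are $Y$ and one observed variable. Consequently, it is undecidable whether p-imitability holds stably in a given diagram.*

For instance, in one diagram the sizes of $M_1$ that permit imitation with positive probability are exactly the primes. All causal effects among the observed variables are identifiable in these diagrams. So the first hypothesis of Thm. 2(b) cannot be removed, even if exposing paths are replaced by any other computable criterion.

## 4 Conclusion

Exposing paths determine, for every diagram and any number of actions, whether an expert's distribution can be matched with positive probability. They also determine when surrogate-based imitation can do so. Practical imitation with a confounded reward is strictly more powerful, and no computable criterion captures it. Our results concern finite domains and allow a shared random seed. We do not bound $\lambda$ or the volume of the open sets. The case of an unconfounded reward with unidentifiable effects is not settled here.

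## Broader Impact

The criterion can show, before any data are collected, that a proposed set of sensors and actuators cannot reproduce an expert's outcomes. A positive answer does not certify a deployed system. It relies on a correct diagram, and the matching equations must still be solved for the expert at hand.

## Appendix A: Proofs

### Proof of Lemma 1

(a) Let $\mathbf C$ be steerable with sinks in $\mathbf F$, and suppose that $\mathbf C\subseteq\mathbf R$ before a move. A member of $\mathbf C\setminus\mathbf F$ has a child in $\mathbf C$, so it cannot be summed. The set $\mathbf C$ lies in a bidirected component that meets $\mathbf K$, so none of it is split off. Hence $\langle\mathbf F\rangle$ survives every move.

At the end of a maximal reduction, all sinks of $\mathbf R$ lie in $\mathbf F$ and all its bidirected components meet $\mathbf K$. Since $\mathbf K$ is a bidirected clique, $\mathbf R$ is empty or steerable. Thus $\mathbf R\subseteq\langle\mathbf F\rangle$.

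(b) By (a), $\langle K\rangle$ is still present, so each member of $rd(K)$ has a child in $\mathbf R$. If $V\in lk(K)$ were split off, neither $K$ nor $V$ would have been summed. By (a), $V\in\langle K,V\rangle$ would survive that move, a contradiction. ∎

### Proof of Lemma 2

Call a function *elementary* if it equals $\prod_{V\in\mathbf C}h_V$, where $\mathbf C$ is steerable and each $h_V$ is a real function of $V$ and $pa(V)_{\mathcal H}$ with $\sum_vh_V=0$. Choose elementary functions $g_1,\dots,g_m$ that form a basis for the span of all elementary functions. Write $g_j=\prod_{V\in\mathbf C_j}h_{j,V}$. Summing over a sink shows that each $g_j$ has total sum zero. So $1,g_1,\dots,g_m$ are independent, and $m<n_{\mathbf S}$.

*Upper bound.* Take the environment in which every table is uniform, so that each $Q[\mathbf D]$ is constant. Regard the domains as cyclic groups. Let $\chi=\prod_{V\in\mathbf F}\chi_V$ be a character, with each $\chi_V$ nontrivial. If $\rho$ sums a member of $\mathbf F$, then $L_\rho\chi=0$. Otherwise $L_\rho\chi$ is a nonzero multiple of $\chi$. The conditions defining $\mathcal L_\theta$ therefore say that certain Fourier coefficients vanish, so its complexification is spanned by characters.

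Let $\chi$ be one of these characters, with $\mathbf F\neq\emptyset$. Apply a maximal reduction that sums no member of $\mathbf F$. By Lem. 1(a), $\mathbf F\subseteq\mathbf C\cup pa(\mathbf C)_{\mathcal H}$ for $\mathbf C=\langle\mathbf F\rangle$. So $\mathbf C$ is nonempty, and hence steerable with sinks in $\mathbf F$. We factor $\chi$ over $\mathbf C$ as follows.

- Give each $V\in\mathbf C\cap\mathbf F$ the character $\chi_V$.
- Give each $V\in\mathbf C\setminus\mathbf F$ any nontrivial character of $v$. Multiply the factor of one of its children in $\mathbf C$ by the inverse character.
- For each $U\in\mathbf F\setminus\mathbf C$, multiply the factor of one of its children in $\mathbf C$ by $\chi_U$.

Every factor sums to zero over its own variable. Expanding into real and imaginary parts puts $\chi$ in the complex span of the $g_j$. So $\dim\mathcal L_\theta\le m+1$ at the uniform environment. Since $\mathcal L_\theta$ is the kernel of a matrix rational in $\theta$, this bound holds on an open set of full measure.

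*Lower bound.* We construct one environment in which the $P_\pi$ span $m+1$ dimensions. We may assume $m\ge1$. Work in $\mathcal G_\Pi$, and call the ancestors of $\mathbf S$ outside $\mathbf S$ *relays*. They include $\Omega$. For each $j$, fix a bidirected spanning tree of $\mathbf C_j$. Assign each tree edge to a relay that lies in the cones of both its endpoints.

The seed $\Omega$ takes a fixed *index* $t\in\{0,\dots,m\}$. Every other relay without a relay parent draws an index uniformly from $\{1,\dots,m\}$. Each remaining relay, and each vertex of $\mathbf S$, adopts the common index of its relay parents. It takes index $0$ if they disagree or if there are none.

A relay with index $0$ outputs a blank. A relay with index $j\ge1$ draws an independent uniform sign $\sigma_{j,f}$ for each edge $f$ of the $j$th tree assigned to it. It outputs $j$, all signs that it has drawn or received, and all values of $\mathbf S$ that it sees or has received. This needs at most $1+m2^{|\mathbf S|-1}n_{\mathbf S}\le n_{\mathbf S}^3$ values, where $|\mathbf S|$ is the number of target variables.

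If $V\in\mathbf S$ has index $j\ge1$, then so do all relays in its cone. So $V$ knows its $\mathcal H$-parents and the signs of its tree edges. If also $V\in\mathbf C_j$, it takes the value $v$ with probability
$$\frac1{n_V}+\delta\,h_{j,V}\prod_{f\ni V}\sigma_{j,f},$$
for a small fixed $\delta>0$. In all other cases $V$ is uniform. The rules for the non-actions define one environment. The rules for $\Omega$ and the actions define a policy $\pi_t\in\Pi$ for each $t$.

Fix $\mathbf s$ and the indices. Multiply the probabilities over $V\in\mathbf S$, expand, and average over the signs. A term survives only if each sign occurs an even number of times. So, for each $j$, the vertices that contribute a factor $h_{j,V}$ form either the empty set or all of $\mathbf C_j$. The set $\mathbf C_j$ meets $\mathbf K$, whose members have index $t$ or $0$. Hence only $j=t$ can contribute. For $t\geq1$, all of $\mathbf C_t$ has index $t$ with positive probability. The distribution of $\mathbf S$ is therefore $1/n_{\mathbf S}$ for $t=0$, and
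$$1/n_{\mathbf S}+c_tg_t,\qquad c_t>0,$$
for $t\ge1$.

So the matrix whose columns are the distributions of the deterministic policies has a nonzero minor of order $m+1$. That minor is a polynomial in $\theta$, and is nonzero on an open set of full measure. Together with (2) and the upper bound, this proves the lemma. ∎

### Proof of Lemma 3

Let $\mathbf N_K$ consist of $K$ and the vertices reachable from it by $K$-steps. By hypothesis,
$$\mathbf N_K\subseteq rd(K)\cup lk(K).\tag{3}$$
A directed step moves to an earlier vertex. By (3), a bidirected step from $\mathbf N_K$ lands in $rd(K)$. So every member of $\mathbf N_K\setminus\{K\}$ precedes $K$.

A *system* on $\mathbf R$ consists of independent noises and an equation $f_V$ for each $V\in\mathbf R$. Each equation has declared *inputs* in $\mathbf S$ and declared noises. Two vertices are *partners* if they declare a common noise. The *kernel* of the system is the function $\mathbf s\mapsto\Pr(f_V=v\text{ for all }V\in\mathbf R)$.

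We show by induction along $\rho$ that $L_\rho P$ is the kernel of a system on the current set $\mathbf R$ with three properties.

- **(I1)** The inputs of $V$ precede $V$ and have not been summed.
- **(I2)** Each $V\in\mathbf R\setminus\mathbf K$ has its original equation, inputs and noises.
- **(I3)** For $K\in\mathbf K\cap\mathbf R$ and $V\in\mathbf N_K\cap\mathbf R$, the inputs of $V$ lie in $rd(K)\cup\mathbf N_K$ and its partners lie in $lk(K)\cup\mathbf N_K$.

Initially we take the expert's equations. Inputs and partners are given by $\mathcal E$, so (I3) follows from the definition of $\mathbf N_K$.

*Summing $W$.* The vertex $W$ has no $\mathcal H$-child in $\mathbf R$. By (I2), it is an input only of members of $\mathbf K$. Substitute $f_W$ into their equations and delete the equation of $W$. This sums the kernel over $w$ and preserves (I1) and (I2).

To check (I3), take remaining vertices $K$ and $V\in\mathbf N_K$. Any vertex that acquires noises lies in $\mathbf K\subseteq lk(K)$, so it is an admissible partner of $V$. The only other change occurs when $W$ is an input of $V$. In that case $W\notin rd(K)$ by Lem. 1(b), so $W\in\mathbf N_K$. Property (I3) for $W$ then covers the inputs and partners that $V$ inherits.

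*Splitting off $\mathbf D$.* Let $\mathbf J$ be the set of partners of $\mathbf D$ outside $\mathbf D$. By (I2), $\mathbf J\subseteq\mathbf K$. We claim that
$$K\in\mathbf K\cap\mathbf R\ \text{ and }\ \mathbf N_K\cap\mathbf J\ne\emptyset\quad\Longrightarrow\quad\mathbf D\subseteq\mathbf N_K.\tag{4}$$
Indeed, $\mathbf D$ avoids $lk(K)$ by Lem. 1(b). By (I3), any member of $\mathbf D$ with a partner in $\mathbf N_K$ is then itself in $\mathbf N_K$. Since $\mathbf D$ is connected through partners, (4) follows.

By (I2), $Q[\mathbf D](\mathbf s)$ is the probability that the equations of $\mathbf D$ hold. Dividing by it conditions on this event. This changes only the joint law of the noises of $\mathbf D$, and the new law depends on $\mathbf s$ only through $\mathbf D\cup pa(\mathbf D)_{\mathcal H}$. Generate those noises from these values and one fresh noise. Substitute the result into the equations of $\mathbf J$, and delete the equations of $\mathbf D$.

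The members of $\mathbf J$ become mutual partners and acquire the inputs $\mathbf D\cup pa(\mathbf D)_{\mathcal H}$. No other equation changes, so (I2) holds. For $V\in\mathbf J$, applying (4) with $K=V$ shows that the new inputs precede $V$. They have not been summed, so (I1) holds. For (I3), the new partners lie in $\mathbf K$. The new inputs are covered by (4) and by (I3) for the members of $\mathbf D$.

*Conclusion.* The final kernel depends only on $\mathbf R$ and the inputs. The inputs of $V\notin\mathbf K$ are its $\mathcal H$-parents. Let $U$ be an input of $K\in\mathbf K\cap\mathbf R$. If $U\in rd(K)$, then $U\in pa(\mathbf R)_{\mathcal H}$, because $\langle K\rangle\subseteq\mathbf R$. Otherwise $U\in lk(K)$ by (I3) and (3). Then $U$ has been neither split off nor summed, so $U\in\mathbf R$. Thus $P\in\mathcal L_\theta$. ∎

### Proof of Lemma 4

Let $K=V_0,V_1,\dots,V_m=W$ be a shortest exposing path. Its vertices are distinct. An interior vertex entered by a directed step lies in $lk(K)\setminus rd(K)$. One entered by a bidirected step lies in $rd(K)\setminus lk(K)$. Call these *non-colliders* and *colliders*, respectively.

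*The constraint.* Let $\rho$ be a maximal reduction that sums neither $K$ nor $W$. It ends at $\langle K,W\rangle$. This set omits $W$, since $W\notin lk(K)$, and so it equals $\langle K\rangle$. Also $W\notin rd(K)$. Hence $L_\rho q$ does not depend on $w$ for any $q\in\mathcal L_\theta$.

By Lem. 1(b), $\rho$ sums no collider and splits off no non-collider. The non-colliders lie outside $\langle K\rangle$, so all of them are summed.

The entries of $L_\rho P$ are rational in $(\theta,e)$. It therefore suffices to find one positive model in which $L_\rho P$ depends on $w$.

*Lifting the path to $\mathcal G$.* If step $i$ is directed, set $T_i=V_i$. If it is bidirected, let $T_i\notin\mathbf S$ be the latest common vertex of the cones of $V_{i-1}$ and $V_i$. Choose directed paths $a_i$ from $T_i$ to $V_{i-1}$ and $b_i$ from $T_i$ to $V_i$, with interiors outside $\mathbf S$. They share only $T_i$, and $b_i$ is trivial for a directed step.

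Suppose that $i<j$ and that $U\notin\mathbf S$ lies on both $a_i\cup b_i$ and $a_j\cup b_j$. A path from $T_j$ through $U$ gives an edge of $\mathcal E$ of the same type as step $j$.

- If $U\in a_i$, we get a $K$-step from $V_{i-1}$ to $V_j$. This contradicts minimality.
- If $U\in b_i$, we get a $K$-step from $V_i$ to $V_j$. Minimality forces $j=i+1$.
- If $U\in b_i\cap b_{i+1}$, then $T_i$ lies in the cone of $V_{i+1}$. So $V_{i-1}\leftrightarrow V_{i+1}$ is a $K$-step, again a contradiction.

Thus only $b_i$ and $a_{i+1}$ can overlap outside $\mathbf S$, and not at their starting points. Both end at $V_i$. Reroute $a_{i+1}$ along $b_i$ from their first common vertex, and let $\Gamma$ be the union of all the paths. The paths into $V_i$ now form a tree. Its leaves are $T_{i+1}$ if $i<m$, and $T_i$ if step $i$ is bidirected. Different trees have disjoint interiors.

*The model.* Put $\tau(0)=1$, $\tau(1)=-1$, and $\tau=0$ on all other values. Write $\tau_V$ for $\tau(v)$. Give each vertex that has a parent in $\Gamma$ the table
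$$\frac1{n_V}\Big(1+\tfrac12\,\tau_V\prod_{U\in pa(V)_\Gamma}\tau_U\Big),$$
and make all other tables uniform. We use two identities, valid when $\alpha$ and $\beta$ do not depend on $u$:
$$\sum_u(1+\tau_U\alpha)(1+\tau_U\beta)=n_U+2\alpha\beta,\qquad\sum_u(1+\tau_U\alpha)=n_U.\tag{5}$$
After the interior of its tree is summed out, a vertex $V_i$ with a parent in $\Gamma$ has a factor proportional to $1+c_i\tau_{V_i}\prod_T\tau_T$. Here $c_i>0$, and $T$ ranges over the leaves.

Cut the exposing path at its directed steps into *blocks*, and sum out the $T_i$ of the bidirected steps. By (5), $P(\mathbf s)$ is proportional to a product with one factor
$$1+c_{\mathbf B}\,\tau_{V'}\prod_{V\in\mathbf B}\tau_V,\qquad c_{\mathbf B}>0,$$
for each block $\mathbf B$. Here $V'$ is the first vertex of the next block, and $\tau_{V'}$ is omitted for the last block. If the last block is $\{W\}$, its factor is $1$.

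The same computation shows that $Q[\mathbf D]$ is proportional to the product of the factors of the blocks contained in $\mathbf D$. Indeed, if a block has a member outside $\mathbf D$, the second identity in (5) removes its other terms one at a time.

Each block with a nonconstant factor begins with $K$ or a non-collider, and these are never split off. So $\rho$ divides only by constants in this model. On the path, it sums exactly the non-colliders. Each of them occurs in two consecutive block factors. By (5),
$$L_\rho P\ \propto\ 1+c\,\tau_K\tau_W\prod_{V\text{ a collider}}\tau_V,\qquad c>0,$$
which depends on $w$. ∎

### Proof of Theorem 1

By Lem. 1(a), each closure is computed by a greedy reduction of at most $|\mathbf S|$ moves. We need at most $|\mathbf S|^2$ closures, followed by one graph search for each $K$. This takes polynomial time.

(a) Take $\theta$ in the set given by Lem. 2. Choose deterministic policies $d_j$ whose distributions form a basis of $\mathcal L_\theta$. They remain a basis in nearby environments. By Lem. 3,
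$$P-P_{\pi_0}=\sum_j\gamma_jP_{d_j}.$$
The coefficients are continuous in the model and bounded over all experts. They sum to zero, as one sees by summing over $\mathbf s$.

Since $\pi_0$ has full support, $\pi_0+\lambda\sum_j\gamma_jd_j$ is a mixture for all experts once $\lambda>0$ is small enough. It satisfies (1).

Now let $\pi_0$ be the uniform mixture, which plays independent uniform actions. The $\gamma_j$ vanish at the uniform expert. So $\lambda=1$ is admissible in a neighborhood of that model.

(b) By Lem. 4, in almost every model some linear functional vanishes on $\mathcal L_\theta$ and equals $1$ at $P$. Let $r$ be its coefficient vector and apply (2). ∎

### Proof of Theorem 2

(a) Let $\mathbf S=pa(Y)$, and let $\pi$ witness p-imitability. Replace the mechanism of $Y$ by the indicator of any value $\mathbf s$. This leaves $P(\mathbf o)$ unchanged, so $P_\pi(\mathbf s)=P(\mathbf s)$. Hence p-imitable models are $\mathbf S$-matchable, and Thm. 1(b) applies.

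(b) Here $P(\mathbf o)$ determines $P$ and every $P_\pi$. A policy that matches $\mathbf S$ in one model therefore matches $\mathbf S$, and hence $Y$, in all models with that $P(\mathbf o)$. Apply Thm. 1(a) and part (a).

(c) Apply Thm. 1 to each listed instrument. A finite union of null sets is null. ∎

## Appendix B: Proof of Theorem 3

A *core* is a fully observed DAG with a distinguished set $\mathbf M$ of at least two vertices. The set $\mathbf M$ induces a complete DAG and has no outside parents, so $P(\mathbf m)$ is unrestricted.

A *test* is a pair $(\mathbf R,\mathbf T)$ of sets of core variables. A positive distribution *passes* it if, for every function $\psi(\mathbf r,\mathbf m)$, there is a function $\phi(\mathbf r)$ with
$$\mathbb E[\phi\mid\mathbf T]=\mathbb E[\psi\mid\mathbf T].$$
Equivalently, the matrices $[P(\mathbf t,\mathbf r)]$ and $[P(\mathbf t,\mathbf r,\mathbf m)]$, with rows indexed by $\mathbf t$, have the same rank. For fixed domains, a test is therefore passed almost everywhere or failed almost everywhere. We say accordingly that the domains pass or fail it.

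**Lemma 5.** *From a core and tests $(\mathbf R_i,\mathbf T_i)$, $i=1,\dots,k$, one can compute a diagram that contains the core, has the form stated in Thm. 3, and has the following properties.*

- *If the core domains pass all tests, they extend to a domain assignment with a nonempty open set of p-imitable models.*
- *Otherwise, under every extension, almost no model is p-imitable.*

*Proof. Step 1: making unions of tests harmless.* Add roots $U_1,\dots,U_k$. Add variables $J_1,\dots,J_k$, where $J_i$ has parents $\mathbf M\cup\{U_l:l\ne i\}$. Put
$$\mathbf R_i'=\mathbf R_i\cup\{U_i,J_i\},\qquad\mathbf T_i'=\mathbf T_i\cup\{J_i\}.$$
A subscript $I$ will denote a union over $i\in I$.

For any new domains, $(\mathbf R_i',\mathbf T_i')$ is passed exactly when $(\mathbf R_i,\mathbf T_i)$ is. To see this, note that $U_i$ is independent of the old core and $J_i$ jointly, so it can be averaged out of $\phi$ and $\psi$. The new test is then the old test conditional on each value $j_i$. This conditioning only replaces $P(\mathbf m)$ by $P(\mathbf m\mid j_i)$. The resulting map to old core parameters is rational and onto, since $J_i$ may be independent of $\mathbf M$. So it preserves generic ranks.

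Next let the $J_i$ be binary, and give each $U_i$ the joint domain of $\mathbf M$. We claim that $(\mathbf R_I',\mathbf T_I')$ is passed whenever $|I|\ge2$.

For each $\mathbf j_I$, the matrix $[P(\mathbf u_I,\mathbf j_I\mid\mathbf m)]$, with rows indexed by $\mathbf m$, almost always has full row rank. For a witness, take distinct $i,l\in I$, let $J_l=1$ with probability $\frac12+\frac14\mathbb 1\{u_i=\mathbf m\}$, and make the other new tables uniform.

Given $\mathbf M$, the new variables are independent of the old core. Hence every function of $(\mathbf M,\mathbf J_I,\mathbf R_I)$ equals $\mathbb E[\phi(\mathbf R_I')\mid\text{old core},\mathbf J_I]$ for some $\phi$. Apply this to the function $\mathbb E[\psi\mid\text{old core},\mathbf J_I]$, and then condition on $\mathbf T_I'$. This proves the claim. From now on we use the enlarged core and drop the primes.

*Step 2: the diagram.* Add an action $X$ with parents $\mathbf M$ and no covariates. For each $i$, add a latent root $\Lambda_i$ and observed variables $B_i,F_i$ with
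$$pa(B_i)=\mathbf T_i\cup\{\Lambda_i\},\qquad pa(F_i)=\mathbf R_i\cup\{X,B_i\}.$$
The parents of $Y$ are all the $F_i$ and $\Lambda_i$. A positive $P(\mathbf o)$ determines the tables of the core, of $X$ and of the $F_i$, because these variables have no latent parents.

*Step 3: all tests are passed.* Choose the domains of Step 1, so that $(\mathbf R_I,\mathbf T_I)$ is passed for every nonempty $I$. Let $B_i$ and $F_i$ be binary, and write
$$P(F_i=1\mid\mathbf r_i,x,b)=\alpha_i(x,\mathbf r_i)+b\,\beta_i(x,\mathbf r_i).$$
For $I'\subseteq I$, put $\xi_{I,I'}=\prod_{i\in I'}\beta_i\prod_{i\in I\setminus I'}\alpha_i$.

Take any model with the same $P(\mathbf o)$, and condition on all the $\Lambda_i$. They are independent of the core and $X$, whoever acts. Given the core and $X$, the $F_i$ are independent with means $\alpha_i+g_i(\mathbf T_i)\beta_i$, for some functions $g_i$. Their joint law is determined by the moments
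$$\mathbb E\prod_{i\in I}F_i=\sum_{I'\subseteq I}\mathbb E\Big[\xi_{I,I'}(X,\mathbf R_I)\prod_{i\in I'}g_i(\mathbf T_i)\Big].$$
So $\pi$ imitates in all these models if, for every nonempty $I$ and every $I'\subseteq I$,
$$\mathbb E\Big[\sum_x\pi(x)\,\xi_{I,I'}(x,\mathbf R_I)\Bigm|\mathbf T_I\Big]=\mathbb E\Big[\sum_xe(x\mid\mathbf M)\,\xi_{I,I'}(x,\mathbf R_I)\Bigm|\mathbf T_I\Big].\tag{6}$$

The constant $1$ and the numbers $\xi_{I,I'}(x,\mathbf r_I)$ occupy distinct coordinates of
$$\xi(x)=\bigotimes_i\big(1,\alpha_i(x,\cdot),\beta_i(x,\cdot)\big).$$
As the tables vary, these vectors span the whole tensor space. Set $n_X=\prod_i(1+2n_{\mathbf R_i})$, which is its dimension. Then the $\xi(x)$ almost always form a basis.

Apply the test $(\mathbf R_I,\mathbf T_I)$ to
$$\psi_{I,I'}=\sum_x\big(e(x\mid\mathbf m)-1/n_X\big)\,\xi_{I,I'}(x,\mathbf r_I)$$
to obtain $\phi_{I,I'}$. Near a point where all ranks are generic, this choice can be made linear in $\psi_{I,I'}$ and continuous in the parameters. Let $\gamma$ be the unique vector for which $\sum_x\gamma(x)\xi(x)$ has the entries $\phi_{I,I'}(\mathbf r_I)$ in the corresponding coordinates and zero elsewhere.

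Then $\pi=1/n_X+\gamma$ sums to one and satisfies (6). The vector $\gamma$ is continuous and vanishes at the uniform expert. So $\pi$ is a policy on a nonempty open set of models.

*Step 4: test $i$ is failed.* Let all added variables have arbitrary domains. Suppose that $\pi$ witnesses p-imitability of a positive model. Take any function $g(\mathbf t_i)$, and let $\tau$ be as in the proof of Lem. 4. Build a new model in which $\Lambda_i$ is a uniform sign and $B_i$ has the table
$$P(b\mid\mathbf t_i)+\delta\Lambda_i\,g(\mathbf t_i)\tau(b),$$
for small $\delta>0$. Every other $B_l$ uses its observed table $P(b\mid\mathbf t_l)$. Let $Y=1$ with probability $\frac12+\frac14\Lambda_i\mathbb 1\{F_i=0\}$.

This model has the same $P(\mathbf o)$. Under the expert and under $\pi$, the probability of $Y=1$ is
$$\tfrac12+\tfrac\delta4\,\mathbb E\big[g(\mathbf T_i)\beta(X,\mathbf R_i)\big],\qquad\beta(x,\mathbf r_i)=\sum_b\tau(b)P(F_i=0\mid\mathbf r_i,x,b),$$
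with the expectation taken in the respective regime. Put $\psi=\sum_xe(x\mid\mathbf m)\beta(x,\mathbf r_i)$ and $\phi=\sum_x\pi(x)\beta(x,\mathbf r_i)$. Since $g$ was arbitrary, $\mathbb E[\psi\mid\mathbf T_i]=\mathbb E[\phi\mid\mathbf T_i]$.

Fix a core distribution that fails the test. The functions of $(\mathbf r_i,\mathbf m)$ that admit such a $\phi$ form a proper subspace. Our $\psi$ is polynomial in the tables of $X$ and $F_i$, and it does not always lie in that subspace. Indeed, setting $\beta(x,\cdot)=0$ for $x\ne0$ gives $\psi=e(0\mid\mathbf m)\beta(0,\mathbf r_i)$, and these products span all functions of $(\mathbf r_i,\mathbf m)$. So $\psi$ lies outside the subspace for almost all tables. Fubini's theorem completes the proof. ∎

**Lemma 6.** *Let $v,a,d$ be the sizes of distinct members $M_v,M_a,M_d$ of $\mathbf M$. For each of the relations*
$$v=a,\qquad d=va,\qquad d=(v-1)a+1,$$
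*one can add variables and tests to the core such that the relation holds if and only if some domains for the added variables pass all the added tests.*

*Proof.* For disjoint $\mathbf R,\mathbf T\subseteq\mathbf M$, the two generic ranks are $\min(n_{\mathbf R},n_{\mathbf T})$ and $n_{\mathbf T}$. So the test says $n_{\mathbf R}\ge n_{\mathbf T}$. A pair of opposite tests gives either of the first two relations.

For the third, add roots $A,A',N$ and variables $W,W',C$ with
$$pa(W)=\mathbf M\cup\{A\},\qquad pa(W')=\{A',N\},\qquad pa(C)=\mathbf M\cup\{A',W'\}.$$
The conditional tables of $W$ given $A$, viewed as vectors, span a space of dimension $\kappa=(n_W-1)n_A+1$. Any $j$ generic tables span $\min(j,\kappa)$ dimensions. Define $\kappa'$ in the same way from $W'$ and $A'$.

We use the six tests below. When $\mathbf R$ and $\mathbf T$ share a variable, the matrices are block diagonal, and we list the generic rank of each block.

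| $\mathbf R$ | $\mathbf T$ | Rank with $\mathbf R$ | Rank with $\mathbf R\cup\mathbf M$ | Passed iff |
|---|---|---|---|---|
| $W$ | $M_v$ | $\min(n_W,v)$ | $v$ | $n_W\ge v$ |
| $A,W$ | $M_a,W$ | $\min(n_A,a)$ | $a$ | $n_A\ge a$ |
| $M_d$ | $A,W$ | $\min(d,\kappa)$ | $\min(n_{\mathbf M},\kappa)$ | $d\ge\kappa$ |
| $M_v,C$ | $W',C$ | $\min(v,n_{W'})$ | $\min(n_{\mathbf M},n_{W'})$ | $v\ge n_{W'}$ |
| $M_a,C$ | $A',C$ | $\min(a,n_{A'})$ | $\min(n_{\mathbf M},n_{A'})$ | $a\ge n_{A'}$ |
| $N,C$ | $M_d,C$ | $\min(n_N,\kappa',d)$ | $d$ | $n_N\ge d$ and $\kappa'\ge d$ |

In rows 1, 2, 4 and 5, each minimum is the rank of a block that the table of $W$ or $C$ can make an arbitrary positive matrix, up to scaling rows and columns. In row 3 the columns are, up to such scaling, generic tables of $W$ given $A$. In row 6 the block is a product of two matrices. The first is the generic matrix $[P(c\mid a',w',m_d)]$. The second has rank $\min(n_N,\kappa')$, since its columns are scaled generic tables of $W'$ given $A'$. In rows 1, 2 and 6, $\mathbf T\subseteq\mathbf R\cup\mathbf M$, which gives the full ranks in the fourth column. The last column uses $n_{\mathbf M}>v,a,d$.

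The first three tests can be passed together exactly when $d\ge(v-1)a+1$. The last three can be passed together exactly when $d\le(v-1)a+1$. Variables added for other relations are not ancestors of the variables in these tests, so they do not change the ranks. ∎

*Proof of Theorem 3.* We work with integers that are at least $2$. Repeated arguments in a relation can be replaced by equal copies. The relations of Lem. 6 define the successor, because
$$s=n+1\iff n^2=(n-1)s+1.$$
They then define addition, by Robinson's identity [13]:
$$a+b=c\iff(ac+1)(bc+1)=c^2(ab+1)+1.$$
They also define the constant $2$, by $t\cdot t=t+t$. All intermediate values are at least $2$.

The Davis–Putnam–Robinson–Matiyasevich theorem [11] computes, from a program enumerating $\mathcal A$, an integer polynomial $p$ such that $n\in\mathcal A$ exactly when $p(n,\mathbf y)=0$ has a solution in nonnegative integers. Shift the unknowns so that they start at $2$. Move the negative terms to the other side, double both sides, and add $2$ to each. Both sides are now built from the variables and the constant $2$ by addition and multiplication.

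So $n\in\mathcal A$ exactly when a computable finite system of the relations in Lem. 6 has a solution whose first unknown is $n$. Create one member of $\mathbf M$ for each unknown, with $M_1$ for the first. Apply Lem. 6 to every relation and then apply Lem. 5. This gives the required diagram.

In this diagram, p-imitability holds stably exactly when $\mathcal A\neq\emptyset$. Nonemptiness of recursively enumerable sets is undecidable. ∎
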